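# Anytime quantum state estimation and large deviations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Keyl's scheme for estimating a density matrix has the largest rate function $\hat I$ among all consistent covariant schemes, but it needs the sample size in advance. We ask which rate functions remain available if the systems arrive one at a time and an estimate must be announced after each of them. For classical distributions, and for the spectrum of a density matrix, this requirement costs nothing. For the full state of a $d$-level system with $d\ge5$, we show that $c\hat I$ can be achieved if and only if $c\le 1/4$. The upper bound allows unlimited quantum memory and does not assume covariance. It is attained by starting afresh whenever the sample has doubled. In every dimension we also determine the exact cost of a single interim estimate, and we construct a scheme which loses nothing for small errors at generic states.

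## 1 Introduction

A classical statistician can inspect a growing sample as often as he likes. The empirical distribution is available after each observation, and by Sanov's theorem its error probabilities decay at the optimal exponential rate. A quantum estimation scheme, in contrast, is usually defined as a sequence of unrelated measurements, one for each sample size $N$. Nothing in this definition allows two of them to be performed on the same sample. The subject of this paper is how much of the error exponent survives if all of them have to be.

For a sample of known size the large deviation theory is well developed. Hayashi [3] found the optimal exponent for pure states, and Keyl and Werner [2] treated the spectrum. Keyl [1] combined both constructions into a covariant scheme for the full density matrix and computed its rate function $\hat I$. Grootveld, Maloney, Pollack and Wu [4] proved his conjecture that no consistent covariant scheme has a larger one.

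Several works consider repeated measurements. Hayashi [3] showed that repeating the optimal pure state measurement on blocks of a fixed size misses the optimal exponent. Confidence sequences for tomography [5] give guarantees at all times for a given measurement record. Sequential hypothesis tests [6] make one decision at a random time, and in [7] successive observers estimate the same fixed sample, with mean fidelity as the figure of merit. To our knowledge, the error exponents of arbitrary collective measurements that deliver an estimate at every time have not been studied.

Our main result is that the price is exactly a factor of four if $d\ge5$. The mechanism is as follows. For a pure input $z$, the probability of a measurement record is the squared norm of a polynomial of degree $N$ in $z$. To announce the estimate $\phi$ with rate function $c\hat I$, this polynomial must nearly contain the factor $\langle\phi,z\rangle^{cN}$. The factor survives all later measurements, and different estimates give coprime factors. Each change of mind therefore uses up a part of the sample for good.

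The constant four and the doubling strategy are familiar from computer science, where an algorithm with a prescribed running time is made interruptible by restarting it [8, 9]. In that setting a new run cannot profit from earlier runs, by assumption. Here this has to be proved, because an estimator may return to an old estimate and reuse its factor. For gross errors in dimensions two and three, this really does beat doubling.

Section 2 contains the definitions and Section 3 the results. The schemes are constructed in Section 4, and the upper bounds are proved in Section 5.

## 2 Basic definitions

### 2.1 Anytime estimation

Let $\mathcal H=\mathbb C^d$ with $d\ge2$, let $\mathcal S$ be its set of density operators, and let $\mathcal P\subset\mathcal S$ be the set of pure states. We represent pure states by unit vectors. An *estimation scheme* with values in a compact metric space $\Omega$ is a sequence of POV measures $E_N$ on $\Omega$, acting on $\mathcal H^{\otimes N}$. For $\Omega=\mathcal S$ it is *covariant* if $E_N(U\Delta U^*)=U^{\otimes N}E_N(\Delta)U^{\otimes N*}$ for all unitaries $U$ and Borel sets $\Delta$.

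**Definition 2.1.** An estimation scheme is an *anytime scheme* if there are POV measures $G_N$ on $\Omega^N$, acting on $\mathcal H^{\otimes N}$, such that for all Borel sets $\Gamma\subset\Omega^N$ and $\Delta\subset\Omega$
$$
G_{N+1}(\Gamma\times\Omega)=G_N(\Gamma)\otimes\mathbb 1,\qquad E_N(\Delta)=G_N(\Omega^{N-1}\times\Delta). \tag{1}
$$

Thus $G_N$ is a joint measurement of the first $N$ estimates. The definition covers every device which stores the incoming systems, applies an arbitrary instrument to its memory after each arrival, and announces an estimate. Adaptive, randomized and weak measurements are all included. We write $\Pr_\rho$ for probabilities when every system is prepared in the state $\rho$.

The spectral scheme of [2] is an anytime scheme. Its effects come from the center of the group algebra of the symmetric group $\mathrm S_N$, so they commute with those for all smaller $N$.

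### 2.2 Large deviations

A scheme with values in $\mathcal S$ has *rate function* $I$ if, for each $\rho$, the laws of its estimates satisfy the large deviation principle with rate function $I(\rho,\cdot)$. The terminology is recalled in Appendix A.

We use Keyl's scheme $(\hat E_N)$ only through the following result [1, Theorem 3.2]. The scheme is covariant and has the rate function
$$
\hat I\bigl(\rho,U\operatorname{diag}(x)U^*\bigr)=\sum_{k=1}^d\Bigl(x_k\ln x_k-(x_k-x_{k+1})\ln\operatorname{pm}_k(U^*\rho U)\Bigr), \tag{2}
$$
which vanishes exactly when its two arguments agree. Here $x_1\ge\dots\ge x_d\ge x_{d+1}=0$, $\operatorname{pm}_k$ is the $k$-th leading principal minor, and $0\ln0=0$.

The right side of (2) is lower semicontinuous on the compact set of triples $(\rho,U,x)$, so $\hat I$ is jointly lower semicontinuous. For a pure input it becomes
$$
\hat I(\psi,\sigma)=\begin{cases}-\ln\langle\psi,\sigma\psi\rangle&\text{if $\sigma$ is pure,}\\ \infty&\text{otherwise.}\end{cases} \tag{3}
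$$

## 3 Summary of main results

Our upper bounds involve the constants
$$
K_2=2,\qquad K_3=3,\qquad K_4=\tfrac72,\qquad K_d=4\quad(d\ge5).
$$

### 3.1 The full density matrix

**Theorem 3.1.** Let $c>0$.

1. If $c\le1/4$, there is a covariant anytime scheme with rate function $c\hat I$.
2. If an anytime scheme satisfies the large deviation upper bound with $c\hat I(\rho,\cdot)$ for every invertible $\rho$, then $c\le1/K_d$.

In particular, for $d\ge5$ an anytime scheme with a rate function $I\ge c\hat I$ exists if and only if $c\le1/4$.

For $d=2,3,4$ we do not know the best constant. The theorem places it between $1/4$ and $1/K_d$, so $\hat I$ itself is out of reach in every dimension.

### 3.2 One interim estimate

A loss occurs already with two estimates, and here the answer is exact for all $d$. Fix positive integers $t_1<t_2$. For each $N$ consider a POV measure on $\mathcal S\times\mathcal S$, acting on $t_2N$ systems, whose first marginal involves only the first $t_1N$ systems.

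**Theorem 3.2.** Let $a_1,a_2>0$. These measurements can be chosen so that, for $j=1,2$ and every $\rho$, the $j$-th estimate satisfies the large deviation upper bound with $a_j\hat I(\rho,\cdot)$ as $N\to\infty$, if and only if
$$
a_1\le t_1\qquad\text{and}\qquad a_2\le\max\{t_1,\;t_2-a_1\}.
$$

The two terms in the maximum correspond to repeating the interim estimate and to discarding the systems used for it. For example, suppose an estimate with the full rate is taken halfway through the sample. Then the second half cannot improve the multiple of $\hat I$ at all.

### 3.3 Small errors and gross errors

The loss can be avoided if only small errors matter. Let $\check I(\rho,\cdot)$ be the convex envelope of $\hat I(\rho,\cdot)$ on $\mathcal S$.

**Theorem 3.3.** There is a covariant anytime scheme with rate function $\check I$. If $\rho$ is invertible and has distinct eigenvalues, then $\check I(\rho,\sigma)=\hat I(\rho,\sigma)$ for all $\sigma$ in a neighborhood of $\rho$.

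For pure states we can describe both regimes. For $0<F<1$ put
$$
\beta_d(F)=\sup\ \liminf_{N\to\infty}\frac{-1}{N}\ln\sup_{\psi\in\mathcal P}\Pr\nolimits_\psi\bigl(|\langle\phi_N,\psi\rangle|^2\le F\bigr),
$$
where the outer supremum runs over anytime schemes with estimates $\phi_N\in\mathcal P$. If it is taken over all estimation schemes instead, the value is $\ln(1/F)$ [3, Theorems 2–4].

**Theorem 3.4.**

1. For $F\ge1/2$ we have $\beta_d(F)=\ln(1/F)$.
2. As $F\to0$,
$$
\frac1{\min\{d,4\}}\le\liminf\frac{\beta_d(F)}{\ln(1/F)}\le\limsup\frac{\beta_d(F)}{\ln(1/F)}\le\frac1{K_d}.
$$

Hence for $d\neq4$ the ratio converges to $1/\min\{d,4\}$. The limit for $d=4$, and the exact values of $\beta_d(F)$ for $F<1/2$, remain open.

## 4 Explicit schemes

### 4.1 From mixed to pure estimates

We start with a lemma which will also be needed for the upper bounds. It turns pointwise bounds into uniform ones, using the domination argument of [1, Lemma 4.1]. Let $\chi:\mathcal S\to\mathcal P$ be a Borel map which selects an eigenvector for the largest eigenvalue.

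**Lemma 4.1.** Fix $t\in\mathbb N$ and $a>0$. Let $\sigma_N$ be estimates obtained from $tN$ systems, which satisfy the large deviation upper bound with $a\hat I(\rho,\cdot)$ for every invertible $\rho$. Then for $0<F<1$
$$
\limsup_{N\to\infty}\frac1N\ln\sup_\psi\Pr\nolimits_\psi\bigl(|\langle\chi(\sigma_N),\psi\rangle|^2\le F\bigr)\le a\ln F .
$$

**Proof.** By compactness it suffices to bound the error probability along a subsequence of inputs $\psi_N$ converging to some $\psi$. Fix $F'\in(F,1)$ and let $\Delta$ be the closure of $\{\sigma:|\langle\chi(\sigma),\psi\rangle|^2\le F'\}$. Since $\chi$ is continuous at pure states, (3) gives $\hat I(\psi,\cdot)\ge-\ln F'$ on $\Delta$.

For $0<\eta<1$ put $\rho_\eta=(1-\eta)|\psi\rangle\langle\psi|+\eta\mathbb 1/d$. For large $N$ we have $\rho_\eta\ge(1-\eta)|\psi_N\rangle\langle\psi_N|$, and an error for the input $\psi_N$ implies $\sigma_N\in\Delta$. The error probability is therefore at most $(1-\eta)^{-tN}\Pr_{\rho_\eta}(\sigma_N\in\Delta)$. So the upper limit in question is at most
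$$
-t\ln(1-\eta)-a\inf_\Delta\hat I(\rho_\eta,\cdot).
$$
Let $\eta\to0$, using joint lower semicontinuity and compactness of $\Delta$, and then let $F'\to F$. $\square$

### 4.2 Doubling

**Proof of Theorem 3.1(1).** Draw $v$ uniformly from $[0,1)$ and put $n_j=\lfloor2^{j+v}\rfloor$. For $j\ge1$, the $j$-th batch consists of the systems numbered $n_{j-1}+1,\dots,n_j$. When it is complete, measure $\hat E_m$ on $m=\lceil4c(n_j-n_{j-1})\rceil$ of its members. Announce the result at all times $n_j\le N<n_{j+1}$. Before the first result is available, announce $\mathbb 1/d$. This defines a covariant anytime scheme.

For each large $N$, the batch in use satisfies $2^{j+v}=2^{\xi-1}(N+1)$ with $\xi$ uniform on $[0,1)$. The law of the estimate is thus a mixture of the laws of $\hat E_m$ with
$$
m=c\,2^\xi N+O(1).
$$
Since always $m\ge cN-O(1)$, the upper bound holds with $c\hat I$. The event $\xi\le\eta$ has probability $\eta$ for all large $N$, which gives the lower bound with $2^\eta c\hat I$. Now let $\eta\to0$. $\square$

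The random offset is needed only to make the limit in the large deviation principle exist.

**Proof of the lower bound in Theorem 3.4(2).** Doubling and Lemma 4.1 give $\beta_d(F)\ge\frac14\ln(1/F)$. Alternatively, measure every system in a fixed orthonormal basis and announce the most frequent basis vector. An error requires an outcome of probability at most $F$ to occur at least $N/d$ times. This has probability at most $d\,2^NF^{N/d}$, so $\beta_d(F)\ge\frac1d\ln(1/F)-\ln2$. $\square$

**Proof of sufficiency in Theorem 3.2.** If $a_1,a_2\le t_1$, measure $\hat E_{t_1N}$ and announce the result twice. If $a_1\le t_1$ and $a_1+a_2\le t_2$, use Keyl's scheme on the first $\lfloor a_1N\rfloor$ systems and again on the next $\lfloor a_2N\rfloor$. $\square$

### 4.3 Averaging

**Proof of Theorem 3.3.** Cut the stream into blocks of lengths $1,2,3,\dots$, and let $\sigma^{(j)}$ be the result of $\hat E_j$ on the $j$-th block. While exactly $k$ blocks are complete, announce
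$$
\bar\sigma=\frac1{S_k}\sum_{j=1}^kj\,\sigma^{(j)},\qquad S_k=\frac{k(k+1)}2 .
$$
Note that $S_k/N\to1$. For Hermitian $A$, independence and Varadhan's theorem give
$$
\frac1{S_k}\ln\mathbb E_\rho\,e^{S_k\operatorname{tr}A\bar\sigma}\longrightarrow\sup_\sigma\bigl(\operatorname{tr}A\sigma-\hat I(\rho,\sigma)\bigr).
$$
The Legendre transform of the right side is $\check I(\rho,\cdot)$, because the convex envelope of a lower semicontinuous function on $\mathcal S$ is again lower semicontinuous. The upper bound follows from Theorem A.2.

For the lower bound, take a finite convex decomposition $\sigma=\sum_ip_i\sigma_i$ with all $\hat I(\rho,\sigma_i)$ finite, and let $\eta>0$. There is a $j_0$ such that
$$
\Pr\nolimits_\rho\bigl(\|\sigma^{(j)}-\sigma_i\|<\eta\bigr)\ge e^{-j(\hat I(\rho,\sigma_i)+\eta)}\qquad\text{for all $i$ and all } j\ge j_0 .
$$
Divide the blocks $j_0,\dots,k$ into groups of total lengths $p_iS_k+O(k)$, and require the $i$-th of these events throughout the $i$-th group. For large $k$ this forces $\|\bar\sigma-\sigma\|<2\eta$. It has probability at least
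$$
\exp\Bigl(-S_k\Bigl[\sum_ip_i\hat I(\rho,\sigma_i)+\eta+o(1)\Bigr]\Bigr).
$$
Optimizing over the decomposition gives the lower bound.

Now let $\rho=\operatorname{diag}(r)$ with $r_1>\dots>r_d>0$. Smooth coordinates near $\rho$ are given by $\sigma=e^Z\operatorname{diag}(x)e^{-Z}$, where $Z$ is anti-Hermitian with zero diagonal. The Cauchy–Binet formula yields
$$
\operatorname{pm}_k(e^{-Z}\rho e^Z)=r_1\cdots r_k\Bigl(1-\sum_{i\le k<j}(1-r_j/r_i)|Z_{ij}|^2+O(\|Z\|^3)\Bigr),
$$
and therefore
$$
\hat I(\rho,\sigma)=\sum_kx_k\ln\frac{x_k}{r_k}+\sum_{i<j}(x_i-x_j)(1-r_j/r_i)|Z_{ij}|^2+O(\|Z\|^3).
$$
So $\hat I(\rho,\cdot)$ is smooth near its minimum $\rho$ and has a positive definite Hessian there. It is convex on a small open ball around $\rho$, and it is at least some $\eta>0$ outside this ball. For $\sigma$ close enough to $\rho$, the affine function tangent at $\sigma$ is smaller than $\eta$ on all of $\mathcal S$. It is then a global minorant, which shows $\check I(\rho,\sigma)=\hat I(\rho,\sigma)$. $\square$

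**Proof of Theorem 3.4(1).** The inequality $\beta_d(F)\le\ln(1/F)$ is Hayashi's bound. For the converse, announce $\chi(\bar\sigma)$. Let $x_1\ge x_2$ be the two largest eigenvalues of $\bar\sigma$. If $|\langle\chi(\bar\sigma),\psi\rangle|^2\le F$ and $F\ge1/2$, then
$$
\langle\psi,\bar\sigma\psi\rangle\le x_1F+x_2(1-F)\le F .
$$
By covariance, the probability that $\langle\psi,\bar\sigma\psi\rangle\le F$ is the same for every input $\psi$. By (3), the convex function $-\ln\langle\psi,\sigma\psi\rangle$ is a minorant of $\hat I(\psi,\cdot)$, hence of $\check I(\psi,\cdot)$. Theorem 3.3 now shows that this probability is at most $F^{N-o(N)}$. $\square$

## 5 Upper bounds

By Lemma 4.1, Theorem 3.1(2) follows from the upper bound in Theorem 3.4(2). It remains to prove that bound and the necessity part of Theorem 3.2.

Both proofs use the following setting. Numbers $\gamma_1,\gamma_2,\ldots\ge0$ are fixed. For each $n\in\mathbb N$ we have a number $\epsilon_n\in(0,1/2)$, a positive multiple $N=N_n$ of $n!$, and an anytime scheme with values in a finite set $\Omega_n\subset\mathcal P$. We assume $\epsilon_n\to0$, $|\Omega_n|\le e^N$, and
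$$
\Pr\nolimits_\psi\bigl(|\langle\phi_{kN},\psi\rangle|\le\epsilon_n\bigr)\le(2\epsilon_n)^{2\gamma_kN}\qquad\text{for all }\psi\in\mathcal P,\ k\in\mathbb N. \tag{4}
$$

If $\limsup_{F\to0}\beta_d(F)/\ln(1/F)>\gamma>0$, such data exist with $\gamma_k=\gamma k$. To see this, choose thresholds $F_n=4\epsilon_n^2\to0$, and for each of them a scheme whose exponent exceeds $\gamma\ln(1/F_n)$. Round its estimates to a finite $\epsilon_n$-net of unit vectors, and take $N_n$ large enough. A rounded estimate has overlap at most $\epsilon_n$ with $\psi$ only if the original one had overlap at most $2\epsilon_n$. This gives (4).

### 5.1 Orders of vanishing

To avoid repeated passage to subsequences we fix a free ultrafilter on $\mathbb N$. All limits in $n$ are taken along it, and statements about $n$ need only hold on one of its members. In particular, rational multiples of $N$ are integers. The letter $C$ denotes constants independent of $n$.

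The norm of a polynomial on $\mathcal H$ with values in a Hilbert space is the $\ell^2$ norm of its coefficients. For rational $m\ge0$, a *form of degree $m$* is a sequence $P=(P_n)$ of such polynomials, homogeneous of degree $mN$, with $\|P_n\|\le C^N$. We usually drop the index $n$.

A sequence of vectors or polynomials is *negligible* if the $N$-th root of its norm tends to zero, and *visible* otherwise. We write $P\equiv P'$ if $P-P'$ is negligible. Fixed linear changes of coordinates, and unitary ones depending on $n$, change norms by factors at most $C^N$, so they do not affect these notions. The product of a negligible form with any form is negligible. Since there are only polynomially many monomials, a form is visible exactly if some sequence of its coefficients is visible.

For a visible form $P$ and a subspace $0\ne M\subsetneq\mathcal H$ define
$$
\nu_M(P)=\sup\{a:\ P\equiv P'\text{ for a form $P'$ vanishing to order at least $aN$ along }M\}.
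$$
This is an elementary substitute for a Lelong number. In coordinates $(x,y)$ with $M=\{x=0\}$, it is the infimum of $\lim|\alpha_n|/N$ over all sequences of monomials $x^{\alpha_n}y^{\beta_n}$ with visible coefficients. Clearly
$$
0\le\nu_M(P)\le\deg P,\qquad \nu_M(P)\le\nu_L(P)\quad\text{if }L\subset M. \tag{5}
$$
For each hyperplane $H$ fix a linear form $\ell_H$ with kernel $H$.

**Lemma 5.1.** Let $P$ be a visible form.

1. For rational $a\ge0$ the form $\ell_H^{aN}P$ is visible. Its order along $M$ is $\nu_M(P)+a$ if $M\subset H$, and $\nu_M(P)$ otherwise.
2. Let $H_1,\dots,H_j$ be distinct hyperplanes and let $0<a_i<\nu_{H_i}(P)$ be rational. Then $P\equiv\prod_i\ell_{H_i}^{a_iN}\cdot R$ with a visible form $R$. In particular $\sum_ia_i\le\deg P$.

**Proof.** We can take $\ell_H$ as one of the coordinates $x$ if $M\subset H$, and as one of the coordinates $y$ otherwise. Multiplication then only shifts exponents, which proves the first part. For the second, remove a negligible form and divide by $\ell_{H_1}^{a_1N}$. By the first part, this does not change the orders along the other hyperplanes. Now iterate. $\square$

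### 5.2 Histories

A *history* of length $t$ is a sequence $h=(h_n)$ with $h_n\in\Omega_n^t$. It lists values of the estimates at the times $N,2N,\dots,tN$. Let $G(h_n)$ be the corresponding effect on $\mathcal H^{\otimes tN}$, and put
$$
P_h(z)=G(h_n)^{1/2}z^{\otimes tN}.
$$
This is a form of degree $t$, and $\|P_h(\psi)\|^2$ is the probability of $h_n$ for the input $\psi$. We call $h$ visible if $P_h$ is visible. The empty history has $P_h=1$. For $k\le t$, the $k$-th entries of $h_n$ converge to a unit vector, and we denote its orthogonal hyperplane by $H_k$.

By (1), $G(h_n)\otimes\mathbb 1$ is the sum of the effects of the at most $e^{sN}$ extensions of $h_n$ to length $t+s$. Hence there are operators $V_{h'}$, the components of an isometry into a direct sum, such that for each $n$
$$
P_{h'}(z)=V_{h'}\bigl(P_h(z)\otimes z^{\otimes sN}\bigr),\qquad\sum_{h'}V_{h'}^*V_{h'}=\mathbb 1. \tag{6}
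$$

**Lemma 5.2.**

1. If a visible history $h'$ extends $h$, then $h$ is visible and $\nu_M(P_h)\le\nu_M(P_{h'})$ for all $M$.
2. If $h$ is visible and has length $t$, then $\nu_{H_k}(P_h)\ge\gamma_k$ for all $k\le t$.

**Proof.** The first part follows from (6). It reduces the second part to $k=t$, and we may assume $\gamma_t>0$.

Use orthonormal coordinates $w$ with $w_1=\langle\phi,z\rangle$, where $\phi$ is the last entry of $h_n$. On the torus $|w_1|=\epsilon_n$, $|w_2|=\dots=|w_d|=1$ we have $1\le\|z\|^2\le d$. So (4) gives $\|P_h(z)\|\le C^N\epsilon_n^{\gamma_tN}$ there.

Let $0<a'<a<\gamma_t$ be rational. By Cauchy's estimate, every monomial of degree at most $aN$ in $w_1$ has a coefficient bounded by $C^N\epsilon_n^{(\gamma_t-a)N}$. Thus $P_h\equiv w_1^{aN}R$ for some form $R$. Now $w_1=\ell+o(1)$, where $\ell$ is a fixed linear form with kernel $H_t$. In the binomial expansion of $w_1^{aN}$, the terms with fewer than $a'N$ factors $\ell$ have a negligible sum. Hence $\nu_{H_t}(P_h)\ge a'$. $\square$

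The next lemma limits how far a measurement can steer the new degrees into old factors. There is always an outcome which keeps the order along one subspace almost unchanged and also restricts the growth along several lines inside it. By a line we mean a one-dimensional subspace.

**Lemma 5.3.** Let $h$ be a visible history of length $t$. Suppose $P_h\equiv\Pi R$, where $\Pi$ is a finite product of forms $\ell_H^{aN}$ and $\deg R=m$. Let $\kappa>\nu_M(R)$ and $s\in\mathbb N$. Let $L_i\subset M$ be finitely many lines with rational weights $\theta_i\ge0$, $\sum_i\theta_i\le1$. Then $h$ has a visible extension $h'$ of length $t+s$ such that
$$
\nu_M(P_{h'})\le\nu_M(\Pi)+\kappa, \tag{7}
$$
$$
\nu_{L_i}(P_{h'})\le\nu_{L_i}(\Pi)+m+(1-\theta_i)s\qquad\text{for all }i. \tag{8}
$$

**Proof.** After adding one more line we may assume $\sum_i\theta_i=1$. The lines need not be distinct. Put $R'=V_{h'}(R\otimes z^{\otimes sN})$, so that $P_{h'}\equiv\Pi R'$ by (6). By Lemma 5.1 it suffices to choose $h'$ such that $R'$ is visible, $\nu_M(R')\le\kappa$ and $\nu_{L_i}(R')\le m+(1-\theta_i)s$.

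Take orthonormal coordinates $(x,y)$ with $M=\{x=0\}$. There is a sequence of multi-indices $\alpha$ with $|\alpha|\le\kappa N$ for which the coefficient $R_\alpha(y)$ of $x^\alpha$ in $R$ is visible. With unit vectors $p_i\in L_i$ define
$$
Q(y)=\prod_i\langle p_i,y\rangle^{\theta_isN},\qquad D=\frac1{(sN)!}\prod_i\partial_{p_i}^{\,\theta_isN}.
$$
Let $A$ be the linear map which extracts the coefficient of $x^\alpha$ from a polynomial and then applies $D$. On polynomials of degree $(m+s)N$ it has norm at most $C^N$. Indeed, each $\partial_p^k/k!$ acts by binomial coefficients in suitable coordinates, and $\prod_i(\theta_isN)!\le(sN)!$.

We first show that $A(QR)=D(QR_\alpha)$ is visible. As in the standard treatment of Bombieri's inequality [10], we use the Bargmann inner product, in which the monomials are orthogonal and $\|y^\beta\|_B^2=\beta!$. There $\partial_p$ is adjoint to multiplication by $\langle p,y\rangle$, so
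$$
(sN)!\,\bigl\langle R_\alpha,D(QR_\alpha)\bigr\rangle_B=\|QR_\alpha\|_B^2 .
$$
On homogeneous polynomials of degree $k$ we have $d^{-k}k!\,\|\cdot\|^2\le\|\cdot\|_B^2\le k!\,\|\cdot\|^2$. With the Cauchy–Schwarz inequality and $(k+sN)!\ge k!\,(sN)!$, this gives
$$
\|R_\alpha\|\,\|D(QR_\alpha)\|\ge d^{-(m+s)N}\|QR_\alpha\|^2 .
$$
Lemma 5.1, applied to $x^\alpha R_\alpha$, shows that $QR_\alpha$ is visible. Hence so is $A(QR)$.

Now $Q$ is the inner product of $z^{\otimes sN}$ with a unit vector, so $A(R\otimes z^{\otimes sN})$ is visible too. The map $A$ commutes with linear operators on the values of a polynomial. By (6), the squared norm of $A(R\otimes z^{\otimes sN})$ is therefore the sum of $\|AR'\|^2$ over at most $e^{sN}$ extensions. For each $n$ choose an extension with the largest term. Then $AR'$ is visible.

Since $\|A\|\le C^N$, the coefficient of $x^\alpha$ in $R'$ is visible, so $\nu_M(R')\le\kappa$. Finally, a polynomial of degree $(m+s)N$ which vanishes along $L_i$ to order greater than $(m+s-\theta_is)N$ has degree less than $\theta_isN$ in the direction $p_i$. It is annihilated by $A$. So $R'$ cannot differ negligibly from such a polynomial, which is the required bound on $\nu_{L_i}(R')$. $\square$

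Applied to the empty history, the lemma shows that there are visible histories of every length.

### 5.3 Proof of Theorem 3.2

It remains to prove necessity. Suppose $(a_1,a_2)$ is achieved. Choose $0<\gamma_{t_j}<a_j$ for $j=1,2$, and let all other $\gamma_k$ be zero. Use Lemma 4.1, round as before, and announce a fixed vector at all other times. This produces data satisfying (4).

Take a visible history of length $t_1$. Lemma 5.2 and (5) give $\gamma_{t_1}\le t_1$. Suppose $\gamma_{t_2}>t_1$. Apply Lemma 5.3 with $\Pi=1$, $M=H_{t_1}$, $s=t_2-t_1$ and $t_1<\kappa<\gamma_{t_2}$. The extension has order at most $\kappa$ along $H_{t_1}$, and order at least $\gamma_{t_2}$ along $H_{t_2}$. The two hyperplanes are therefore different, and Lemma 5.1(2) gives $\gamma_{t_1}+\gamma_{t_2}\le t_2$. Let $\gamma_{t_j}\to a_j$. $\square$

### 5.4 Proof of the upper bound in Theorem 3.4

Suppose the bound fails. Then (4) holds with $\gamma_k=\gamma k$ for some $\gamma>1/K_d$. Fix a rational $c$ with $1/K_d<c<\gamma$, and put $K=1/c<K_d$. We will construct a sequence of histories along which a bounded quantity grows geometrically.

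For a visible history $h$ of length $t$, let $\tau(H)$ be the last $k\le t$ with $H_k=H$, and let $\tau(H)=0$ if there is none. Put
$$
T=\sum_H\tau(H),\qquad\Pi_h=\prod_H\ell_H^{\,c\tau(H)N}.
$$
Lemmas 5.1 and 5.2 give $P_h\equiv\Pi_hR_h$, where
$$
\deg R_h=t-cT\ge0,\qquad\nu_M(P_h)=c\sum_{H\supset M}\tau(H)+\nu_M(R_h). \tag{9}
$$

Call $h$ a *switch* if it is visible and $H_t\ne H_{t-1}$. There are arbitrarily long switches. Indeed, take a visible history of any length $t$, and apply Lemma 5.3 with $\Pi=1$, $M=H_t$, $\kappa=t+1$ and $s>K(t+1)$. By Lemma 5.2 the extension has $H_{t+s}\ne H_t$, and we truncate it at the first change after time $t$.

Every switch satisfies $2t-1\le T\le Kt$. For $d=2$ we have $K<2$, so this is already a contradiction.

Now let $d\ge3$. Put $r=2$ if $d=3$, and $r=3$ if $d\ge4$. For a switch $h$, list its distinct hyperplanes as $J_1,J_2,\dots$, ordered by decreasing $\tau_i=\tau(J_i)$. Then $\tau_1=t$ and $\tau_2=t-1$. Let $M$ be the intersection of the first $r$ of them, or of all of them if there are fewer. Define
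$$
W=\sum_{i\ge3}\tau_i=T-2t+1,\qquad\mu=K\nu_M(R_h),\qquad\Phi(h)=\frac W{T+\mu}.
$$
Thus $W$ measures the degree spent on older estimates, and $\mu$ the remaining degree which could still go to the most recent ones. By (5) and (9),
$$
T+\mu\le Kt,\qquad0\le\Phi(h)\le1. \tag{10}
$$
Iterating the following lemma contradicts (10) and completes the proof.

**Lemma 5.4.** There is a $\lambda>1$ such that every sufficiently long switch $h$ extends to a longer switch $h'$ with $\Phi(h')>0$ and $\Phi(h')\ge\lambda\Phi(h)$.

**Proof.** Quantities belonging to extensions of $h$ are marked with primes.

*Step 1: the next switch.* Put $s=\lfloor\mu\rfloor+2$. If $d\ge5$, then $\dim M\ge2$, so for each $J_i$ with $i\ge4$ we can choose a line $L_i\subset M\cap J_i$. Give it the weight
$$
\theta_i=\frac{\tau_i}{W-\tau_3}.
$$
If there are any such lines, their weights sum to one. For $d\le4$ we use no lines. Apply Lemma 5.3 with $\Pi=\Pi_h$ and $\kappa=c(\mu+1)$, and call the extension $h''$. From (7) and (9),
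$$
\sum_{H\supset M}\bigl(\tau''(H)-\tau(H)\bigr)\le\mu+1<s .
$$
The value of $\tau$ at $H_{t+s}$ has increased by at least $s$, so $H_{t+s}\not\supset M$. Let $t'\in(t,t+s]$ be the first time after $t$ with $H_{t'}\not\supset M$, and let $h'$ be $h''$ truncated at $t'$. Since $H_{t'-1}\supset M$, the history $h'$ is a switch.

*Step 2: the numerator.* Let $a=\tau(H_{t'})$, computed for $h$. Either $a=0$, or $H_{t'}=J_i$ with $i>r$. Hence $a\le W$. If $d\ge4$, then even $a\le W/2$, since $\tau_i\le\tau_3$ for $i\ge4$.

In passing from $h$ to $h'$, the values of $\tau$ at $H_{t'}$ and $H_{t'-1}$ increase by $t'-a$ and by at least $t'-1-t$, respectively. Therefore
$$
W'=T'-2t'+1\ge W+t-1-a>0. \tag{11}
$$

*Step 3: the denominator.* Put $\theta=\theta_i$ if $d\ge5$ and $H_{t'}=J_i$, and put $\theta=0$ otherwise. We claim that
$$
T'+\mu'\le K\bigl(t+(1-\theta)s\bigr). \tag{12}
$$
For $\theta=0$ this follows from (10) for $h'$. Otherwise, the line $L=L_i$ lies in all of $H_{t-1},H_t,\dots,H_{t'}$. This list contains at least three distinct hyperplanes, so $L\subset M'$. It also contains every hyperplane at which $\tau$ has changed, so
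$$
\nu_L(\Pi_{h'})-\nu_L(\Pi_h)=c(T'-T).
$$
Using (5), Lemma 5.2(1) and (8), we get
$$
c\mu'\le\nu_L(R_{h'})\le\nu_L(P_{h''})-\nu_L(\Pi_{h'})\le(t-cT)+(1-\theta)s-c(T'-T).
$$
This is (12).

*Step 4: an elementary inequality.* Put $\omega=W/t$, $u=\mu/t$ and $b=a/t$. For large $t$, (10) gives $\omega+u\le K-2+1/t\le K_d-2$. We show that
$$
(1+\omega-b)(2+\omega+u)\ge K_d\,\omega\,\bigl(1+(1-\theta)u\bigr). \tag{13}
$$
Both sides are affine in $u$, so it suffices to check $u=0$ and $u=K_d-2-\omega$.

For $d=3$ we have $b\le\omega\le1$. The two cases follow from $2+\omega\ge3\omega$ and from $1\ge\omega(2-\omega)$.

For $d\ge4$ we have $b\le\omega/2$, and the case $u=0$ follows from $(2+\omega)^2\ge8\omega$. For $d=4$ the other case follows from $1+\omega/2\ge\omega(5/2-\omega)$, which is $(1-\omega)^2\ge0$.

For $d\ge5$ the remaining case $u=2-\omega$ reads
$$
1-b\ge(1-\theta)\,\omega(2-\omega).
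$$
This is clear if $b=0$. Otherwise write $\omega=2q$ and $b=q(1-w)$, with $q\in(0,1]$ and $w\in[0,1]$. Since $\tau_3\ge a$, we have $\theta\ge b/(\omega-b)$, and so
$$
1-\theta\le\frac{2w}{1+w}\le\sqrt w .
$$
Using the arithmetic–geometric mean inequality and $4q(1-q)\le1$, we find
$$
1-b=(1-q)+qw\ge2\sqrt{q(1-q)w}\ge4q(1-q)\sqrt w\ge(1-\theta)\,\omega(2-\omega).
$$
This proves (13).

*Step 5: conclusion.* Combine (11), (12), $s\le\mu+2$ and (13):
$$
\Phi(h')\ge\frac{1-1/t}{1+2/t}\cdot\frac{1+\omega-b}{K\bigl(1+(1-\theta)u\bigr)}\ge\frac{1-1/t}{1+2/t}\cdot\frac{K_d}{K}\cdot\frac{\omega}{2+\omega+u}.
$$
Since $\Phi(h)=\omega/(2+\omega+u-1/t)$, it follows that
$$
\Phi(h')\ge\frac{(1-1/t)^2}{1+2/t}\cdot\frac{K_d}K\,\Phi(h).
$$
Any $\lambda$ with $1<\lambda<K_d/K$ works for large $t$, and $\Phi(h')>0$ holds by (11). $\square$

## Appendix A. Facts from large deviations theory

Let $\mu_N$ be probability measures on a compact subset of a finite-dimensional real vector space, and let $I\ge0$ be lower semicontinuous. The *large deviation upper bound* with $I$ is the statement
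$$
\limsup_{N\to\infty}\frac1N\ln\mu_N(\Delta)\le-\inf_\Delta I\qquad\text{for all closed }\Delta.
$$
The *lower bound* is the statement
$$
\liminf_{N\to\infty}\frac1N\ln\mu_N(\Delta)\ge-\inf_\Delta I\qquad\text{for all open }\Delta.
$$
Together they form the *large deviation principle*. We use two standard results [11, Theorems 4.3.1 and 2.3.6(a)]. In both, the factor $N$ may be replaced by any sequence tending to infinity.

**Theorem A.1 (Varadhan).** If the large deviation principle holds and $f$ is continuous, then $\frac1N\ln\int e^{Nf}d\mu_N\to\sup(f-I)$.

**Theorem A.2 (Gärtner–Ellis upper bound).** If $\Lambda(f)=\lim\frac1N\ln\int e^{Nf}d\mu_N$ exists for every linear functional $f$, then the upper bound holds with $I(x)=\sup_f\bigl(f(x)-\Lambda(f)\bigr)$.

## References

[1] M. Keyl, *Quantum state estimation and large deviations*, Rev. Math. Phys. **18** (2006), 19–60; arXiv:quant-ph/0412053.

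[2] M. Keyl and R. F. Werner, *Estimating the spectrum of a density operator*, Phys. Rev. A **64** (2001), 052311.

[3] M. Hayashi, *Asymptotic estimation theory for a finite dimensional pure state model*, J. Phys. A **31** (1998), 4633–4655; arXiv:quant-ph/9704041.

[4] A. Grootveld, A. Maloney, J. Pollack and P. Wu, *The optimal rate function in covariant quantum state tomography*, arXiv:2606.16948.

[5] A. Cumitini, L. Barletta and O. Simeone, *Anytime-valid quantum state tomography via confidence sequences*, arXiv:2601.20761.

[6] Y. Li, V. Y. F. Tan and M. Tomamichel, *Optimal adaptive strategies for sequential quantum hypothesis testing*, Commun. Math. Phys. **392** (2022), 993–1027.

[7] P. Rapčan, J. Calsamiglia, R. Muñoz-Tapia, E. Bagan and V. Bužek, *Scavenging quantum information: multiple observations of quantum systems*, Phys. Rev. A **84** (2011), 032326.

[8] S. J. Russell and S. Zilberstein, *Composing real-time systems*, Proc. 12th IJCAI (1991), 212–217.

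[9] S. Zilberstein, F. Charpillet and P. Chassaing, *Optimal sequencing of contract algorithms*, Ann. Math. Artif. Intell. **39** (2003), 1–18.

[10] B. Reznick, *An inequality for products of polynomials*, Proc. Amer. Math. Soc. **117** (1993), 1063–1073.

[11] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed., Springer, 1998.
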